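\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rss}{\mathrm{RSS}}
\newcommand{\bic}{\mathrm{BIC}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{\bf Optimal Knot Selection in Adaptive Spline Fitting is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splines with adaptively placed knots are a standard tool in non-parametric regression and in varying coefficient models. If the polynomial pieces need not join and all predictors share their knots, dynamic programming finds the best knots. Whether the best knots of an actual spline can be found in polynomial time has remained open, even for a broken line fitted to points in the plane. We prove that this problem is NP-hard for every positive degree. The knots may be free or restricted to the design points, and their number may be fixed, penalized or chosen by BIC. Under the exponential time hypothesis, the exponent of exhaustive search is optimal up to a constant factor. The same conclusions hold for training a ReLU network with one hidden layer and a single input. For predictor-specific knots, we show that the optimal residual sum of squares cannot be approximated within any factor, but can be matched in polynomial time with $1+\varepsilon$ times as many knots. When each predictor has its own conditioner, no constant multiple of the knots suffices.
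\end{abstract}

\section{Introduction}

Regression functions often change quickly in some regions and slowly in others, and a good estimator should spend its parameters where they are needed. For polynomial splines this means choosing the knots from the data. The choice matters even more in the varying coefficient model \citep{HT93},
\[
y=\sum_{j=1}^p\beta_j(u)x_j+\epsilon ,
\]
where $u$ is a scalar conditioner and each coefficient may need its own resolution. Ordinary curve fitting is the case $p=1$, $x_1=1$. The natural estimator minimizes the residual sum of squares over both the knots and the spline coefficients. For curve fitting it goes back to \citet{H66} and \citet{BR68}, and it attains the minimax rate over free-knot spline classes \citep{SHH20}.

There are three main approaches to its computation. The first gives up exactness and uses local optimization \citep{J78}, stepwise search \citep{F91} or a convex relaxation \citep{T14}. The second gives up continuity. The pieces can then be fitted separately, and dynamic programming finds the best segmentation \citep{B61}. \citet{WJL22} take this route for varying coefficient models. They select knots from a discontinuous piecewise linear fit, refit a spline with those knots, and then revise the knots one predictor at a time.

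The third approach keeps both requirements and has mostly treated linear splines. Exhaustive search takes time $n^{O(K)}$ for $n$ observations and $K$ knots \citep{H66}. The exact algorithms of \citet{FML19} and \citet{TF18} are fast in practice, and the latter authors ask whether theirs always runs in polynomial time. \citet{A06} give a fully polynomial approximation scheme and leave the complexity of the exact problem open. Knot selection is often called intractable by analogy with best subset selection, but the hardness of that problem \citep{N95} relies on a freely chosen design matrix. Linear splines are also ReLU networks with one input. The closest hardness result we know, due to \citet{FH23}, needs two inputs.

In this paper we prove that optimal knot selection is NP-hard for splines of every positive degree, already in ordinary curve fitting. Under the exponential time hypothesis, the exponent of the running time must grow linearly in $K$. We then turn to the two extensions that \citet{WJL22} propose, predictor-specific knots and predictor-specific conditioners. The first is hard but admits an approximation scheme in the number of knots. The second admits no constant-factor approximation. All proofs are in the Appendix.

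\section{Complexity of adaptive spline fitting}

\subsection{Knot selection criteria}

A spline of degree $D\ge0$ with knots $t_1<\dots<t_k$ is a function
\[
s(u)=P(u)+\sum_{l=1}^k c_l(u-t_l)_+^D ,
\]
where $P$ is a polynomial of degree at most $D$ and $(v)_+^0$ is the indicator of $v>0$. A fit $f=(f_1,\dots,f_p)$ consists of one spline for each predictor, and $k(f)$ is the sum of their numbers of knots. Given observations $(X_i,u_i,y_i)$, $i=1,\dots,n$, let
\[
\rss(f)=\sum_{i=1}^n\Big\{y_i-\sum_{j=1}^p x_{i,j}f_j(u_i)\Big\}^2 .
\]
We consider minimizing each of
\begin{align}
&\rss(f)\quad\text{subject to }k(f)\le K, \label{con}\\
&\rss(f)+\lambda k(f), \label{pen}\\
&\bic(f)=n\log\{\rss(f)/n\}+\{k(f)+p(D+1)\}\log n. \label{bic}
\end{align}
The last is the criterion that \citet{WJL22} use to compare fits.

The degree $D$ is fixed. The data, $K$ and $\lambda$ are rational inputs of total length $b$ bits. We call a criterion NP-hard if it is NP-hard to decide whether some fit reaches a given threshold. For \eqref{bic}, the threshold is specified by a value of $\rss$ and a number of knots. The exponential time hypothesis (ETH) states that, for some $\eta>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\eta v})$ \citep{IPZ01}.

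\subsection{Hardness of the optimal knots}

Our main result concerns a single curve, and so applies to every model that contains curve fitting.

\begin{theorem}\label{main}
Let $D\ge1$, $p=1$ and $x_{i,1}=1$. Let the knots range over all real numbers, or over the design points, or over the midpoints of consecutive design points. In each case, criteria \eqref{con}, \eqref{pen} and \eqref{bic} are NP-hard. Under ETH, problem \eqref{con} cannot be solved in time $2^{o(n)}b^{O(1)}$, nor in time $g(K)\,b^{o(K)}$ for any function $g$.
\end{theorem}

For knots at design points, exhaustive search tries at most $\min(2^n,(n+1)^K)$ sets, so both of its exponents are optimal up to constant factors. Without continuity, $O(n^2)$ segment fits suffice for every $K$. The theorem thus shows that dropping continuity during knot selection, as \citet{WJL22} do, changes the complexity of the problem.

The proof uses data that follow a steep broken line, which forces a group of knots to each corner. Small clusters of observations offer that group a finite menu of positions. Moving a corner shifts the fitted curve, and continuity passes the shift along to every other corner. The effect decays exponentially with distance, but the decay can be compensated exactly. We tie the corners together in triples whose effects to the left and to the right can be set separately. Up to a constant and a negligible error, the residual sum of squares then becomes the squared error of a subset sum problem.

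\begin{corollary}\label{relu}
Least squares training of the network $u\mapsto\sum_{l=1}^K c_l(a_lu+a_l')_+$ on scalar inputs is NP-hard. Under ETH it cannot be done in time $g(K)\,b^{o(K)}$.
\end{corollary}

This lowers the input dimension in the NP-hardness theorem of \citet{FH23} from two to one, at the price of a nonzero target error. It also shows that, for one input, the exponent $O(K)$ in the training algorithm of \citet{ABMM18} has the optimal order.

\subsection{Predictor-specific knot selection}

Separate knots for different predictors create a second difficulty, because a change in the response must be attributed to one of the coefficients. This difficulty remains when continuity is dropped.

\begin{theorem}\label{specific}
Let $D\ge0$, $p=2$, $u_i=i$ and $X_i\in\{(1,0)^T,(1,1)^T\}$. It is NP-hard to decide whether some fit has $k(f)\le K$ and $\rss(f)=0$. This holds for free knots and for knots at design points, and also if the $f_j$ may be discontinuous piecewise polynomials of degree $D$.
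\end{theorem}

Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial time method that respects the budget $K$ approximates the optimal $\rss$ within any factor. This covers backfitting with any polynomial number of exact single-predictor updates.

\subsection{Dynamic programming algorithm with additional knots}

Both obstacles disappear if the budget may be exceeded slightly. Let $\mathcal M$ be a finite set of candidate knots, let $0<\varepsilon\le1$, and put $d=p(D+1)$ and $H=\lceil d/\varepsilon\rceil$. Any two polynomials of degree at most $D$ can be joined by a spline with any $D+1$ distinct knots, since the corresponding powers $(u-t)^D$ form a basis. Fits on adjacent blocks of data can therefore be joined with $d$ knots. Cutting a problem into small blocks that are solved exactly is a standard device \citep{Bak94}. Here it gives the following three steps.

\begin{enumerate}
\item Fit the blocks: Let $v_1<\dots<v_{n'}$ be the distinct values of $u_i$. For $i'\le i$ and $0\le k<H$, find by enumeration the least residual sum of squares $\ell_{i':i}(k)$ on the data in $[v_{i'},v_i]$, using at most $k$ knots from $\mathcal M\cap[v_{i'},v_i)$.
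\item Combine the blocks: For increasing $i$ and $0\le k\le(1+\varepsilon)K$, let $\mathrm{Loss}_i(k)$ be the smallest of the numbers
\[
\ell_{1:i}(k')\quad\text{and}\quad \mathrm{Loss}_{i'-1}(k-k'-d)+\ell_{i':i}(k'),
\]
over $0\le k'\le\min(k,H-1)$ and $2\le i'\le i$. A negative budget has infinite loss.
\item Join the blocks: Trace back from $\mathrm{Loss}_{n'}(\lfloor(1+\varepsilon)K\rfloor)$, and join consecutive block fits by $d$ knots in the gap between them.
\end{enumerate}

\begin{theorem}\label{scheme}
For every data set, the algorithm takes time $(1+p|\mathcal M|)^{H}b^{O(1)}$ and returns a spline fit $\hat f$ with $k(\hat f)\le(1+\varepsilon)K$. It satisfies $\rss(\hat f)\le\rss(f)$ for every fit $f$ with at most $K$ knots from $\mathcal M$.
\end{theorem}

Running the algorithm for all $K$ and keeping the best fit gives $\bic(\hat f)\le\bic(f)+\varepsilon k(f)\log n$ for every $f$ with knots in $\mathcal M$. The running time cannot be made polynomial in $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$, since $\varepsilon<1/K$ would solve the problem in Theorem~\ref{specific}.

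\subsection{Knot selection with predictor-specific conditioners}

\citet{WJL22} remark that their procedure extends to the model $y=\sum_j\beta_j(u_j)x_j+\epsilon$, in which each coefficient has its own scalar conditioner. The guarantee of Theorem~\ref{scheme} has no such extension.

\begin{theorem}\label{own}
Let $D\ge0$ and $p=3$, with a separate conditioner for each predictor. For every constant $C$, it is NP-hard to approximate within a factor $C$ the least $k(f)$ among fits with $\rss(f)=0$.
\end{theorem}

\section{Discussion}

We have found three levels of difficulty in adaptive spline fitting. Shared knots without continuity can be optimized exactly by dynamic programming. Requiring a spline, or allowing predictor-specific knots, makes the problem NP-hard, although a small proportion of additional knots restores polynomial time for fixed $p$. With separate conditioners, even a constant multiple of the knots is not enough.

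These are worst-case results, and they are compatible with the good practical behavior of exact algorithms. The instances in Theorem~\ref{main} contain exponentially close design points, and the gap between their two outcomes is exponentially small relative to the optimum. For linear splines, the scheme of \citet{A06} shows that a superpolynomially small gap is unavoidable. Our proof does not cover a single curve observed at equally spaced points with equal weights, nor the absolute error loss. We leave these two cases open.

\appendix
\section{Proof of Theorem~\ref{main} and Corollary~\ref{relu}}

We reduce from the following problem. Given integers $T$ and $w_j(i)$, for $j\le m$ and $i\le q$, with $q\ge2$ and $w_j(1)=0$, decide whether one can pick an entry of each list $w_j$ so that the entries sum to $T$. If so, we call the instance \emph{solvable}. The case $q=2$ is the NP-complete subset sum problem.

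\subsection{A discrete model}

Put $N=3m$ and $\xi_k=3Dk$ for $k=0,\dots,N+1$. Let $G_k$ be the set of the $3D-1\ge D+1$ integers strictly between $\xi_k$ and $\xi_{k+1}$. Given \emph{offsets} $a_{k,i}$, for $1\le k\le N$ and $1\le i\le q$, and a choice $I=(i_1,\dots,i_N)$, define
\begin{equation}\label{energy}
\E(I)=\min\Big[\sum_{k=0}^N\sum_{u\in G_k}e_k(u)^2+(D+3)\sum_{k=1}^N\sum_{i=1}^q\big\{e_{k-1}(\xi_k)+(a_{k,i_k}-a_{k,i})_+\big\}^2\Big].
\end{equation}
The minimum is over polynomials $e_0,\dots,e_N$ of degree at most $D$ such that
\begin{equation}\label{jump}
e_k(\xi_k)-e_{k-1}(\xi_k)=a_{k,i_k}\qquad(k=1,\dots,N).
\end{equation}

\begin{lemma}\label{discrete}
In polynomial time one can compute rational offsets $a_{k,i}\ge1$, with $|a_{k,i}-a_{k,i'}|\ge1$ for $i\ne i'$, and rational numbers $U_k(i)$, with the following property. The minimum of $F(I)=\E(I)+\sum_kU_k(i_k)$ is $0$ if the instance is solvable, and is at least $1$ otherwise.
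\end{lemma}

\begin{proof}
For functions of $I$, write $\equiv$ if their difference is a sum of terms each depending on at most one index $i_k$. All such terms below are explicit, and they will be absorbed into the $U_k$.

\emph{Step 1: the form of $\E$.} Put
\[
z_{2k-1}=\frac1q\sum_{i}(a_{k,i_k}-a_{k,i})_+,\qquad z_{2k}=a_{k,i_k}-z_{2k-1},\qquad v_k=e_{k-1}(\xi_k)+z_{2k-1}.
\]
The sum over $i$ in \eqref{energy} equals $qv_k^2$ plus a function of $i_k$. Up to such terms, we are minimizing the squared Euclidean norm $\sum_k\sum_{G_k}e_k^2+(D+3)q\sum_kv_k^2$ subject to
\[
v_k-e_{k-1}(\xi_k)=z_{2k-1},\qquad e_k(\xi_k)-v_k=z_{2k}.
\]
These $2N$ linear functionals are independent, since constant polynomials realize every $z$. Hence $\E\equiv z^T\Gamma^{-1}z$, where $\Gamma$ is their Gram matrix. It is rational, positive definite and independent of the offsets. It is tridiagonal because only consecutive functionals share a variable.

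We have $\Gamma_{2k-1,2k}=-1/\{(D+3)q\}<0$. Also $\Gamma_{2k,2k+1}=-R(\xi_{k+1})$, where the nonzero polynomial $R$ represents evaluation at $\xi_k$ in the inner product $\sum_{G_k}$. This entry is nonzero. Otherwise $R=(\xi_{k+1}-u)S$, and pairing $R$ with $(u-\xi_k)S$ gives $\sum_{G_k}(u-\xi_k)(\xi_{k+1}-u)S(u)^2=0$, which forces $S=0$.

By Cramer's rule, for $l\le l'$,
\[
(\Gamma^{-1})_{ll'}=\frac{\det\Gamma_{<l}\,\det\Gamma_{>l'}}{\det\Gamma}\prod_{l\le j<l'}(-\Gamma_{j,j+1}),
\]
where $\Gamma_{<l}$ and $\Gamma_{>l'}$ are the leading and trailing principal submatrices. Thus $(\Gamma^{-1})_{ll'}=\alpha_l\gamma_{l'}$ for $l\le l'$, with nonzero rationals $\alpha_l,\gamma_l$. The principal minors of $\Gamma^{-1}$ of orders one and two are positive, so the ratios $\kappa_l=\alpha_l/\gamma_l$ satisfy
\[
0<\kappa_1<\dots<\kappa_{2N}.
\]
Since $(\Gamma^{-1})_{2k-1,2k}>0$, the four numbers $\alpha_{2k-1},\alpha_{2k},\gamma_{2k-1},\gamma_{2k}$ have the same sign. Define
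\[
A_k(i_k)=\alpha_{2k-1}z_{2k-1}+\alpha_{2k}z_{2k},\qquad B_k(i_k)=\gamma_{2k-1}z_{2k-1}+\gamma_{2k}z_{2k},
\]
and subtract constants so that $A_k(1)=B_k(1)=0$. Then
\begin{equation}\label{half}
\E(I)\equiv2\sum_{k<l}A_k(i_k)B_l(i_l).
\end{equation}
For $q=2$ this is a half-product, whose minimization with linear terms is NP-hard when $A$ and $B$ are unrestricted \citep{BB98}. Here they are tied to each other, and the next steps remove that restriction.

\emph{Step 2: the attainable $A_k$ and $B_k$.} Passing from the $i$th smallest offset at $\xi_k$ to the next, across a gap $g$, increases $(z_{2k-1},z_{2k})$ by $g(i/q,1-i/q)$. We may choose the gaps freely and label the offsets in increasing or decreasing order. Consequently, for each $k$ and each choice of sign, there are rationals $\tau_{k,i}\in(\kappa_{2k-1},\kappa_{2k})$ such that any numbers $d_1,\dots,d_{q-1}$ of that sign are realized as
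\[
A_k(i+1)-A_k(i)=d_i,\qquad B_k(i+1)-B_k(i)=d_i/\tau_{k,i}.
\]
We take the smallest offset to be $1$. The gaps are at least $1$ if all $|d_i|\ge\max_l|\alpha_l|$.

\emph{Step 3: triples.} Fix $j\le m$ and denote $k=3j-2,\,3j-1,\,3j$ by the subscripts $-,0,+$. We make $A_0$ decreasing with all increments $-M^j$, where $M$ is large, and make $A_\pm$ increasing with
\begin{equation}\label{cancel}
A_-+A_0+A_+=B_-+B_0+B_+=w_j .
\end{equation}
For each $i$, with $\Delta=w_j(i+1)-w_j(i)$, this requires
\[
d_-+d_+=M^j+\Delta,\qquad d_-/\tau_-+d_+/\tau_+=M^j/\tau_0+\Delta.
\]
Since $\tau_-<\tau_0<\tau_+$, the solution is $d_\pm=\mu_\pm M^j+\mu'_\pm$, where $\mu_\pm\in(0,1)$ and $\mu'_\pm$ do not depend on $M$.

Let $Y\ge2$ be an integer of polynomial bit length that bounds all of
\[
m,\ q,\ |T|,\ |w_j(i)|,\ |\alpha_l|,\ \kappa_l,\ 1/\kappa_l,\ 1/(\kappa_{l+1}-\kappa_l),\ 1/\mu_\pm,\ |\mu'_\pm| .
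\]
Take $M=Y^{C}$ for a large absolute integer $C$. The exponents $O(1)$ below do not depend on $C$. All increments of $A_\pm$ and $B_\pm$ then lie between $Y^{-O(1)}M^j$ and $Y^{O(1)}M^j$, and Step 2 supplies admissible offsets.

\emph{Step 4: forcing agreement within a triple.} Let $\kappa<\kappa'$ be the two ratios $\kappa_{6j-3},\kappa_{6j-2}$ of the middle index, and put
\[
\phi=B_--w_j-A_-/\kappa,\qquad \psi=A_+-w_j-\kappa'B_+ .
\]
Both functions are increasing for large $C$, because $\tau_-\le\kappa-1/Y$ and $\tau_+\ge\kappa'+1/Y$. Let the three choices be $i^-,i,i^+$, and put $x=A_-(i^-)-A_-(i)$ and $x'=B_+(i^+)-B_+(i)$. Eliminating $A_0$ and $B_0$ by \eqref{cancel} gives
\begin{multline}\label{internal}
2\{A_-(i^-)B_0(i)+A_-(i^-)B_+(i^+)+A_0(i)B_+(i^+)\}\\
\equiv\big(x^2/\kappa+2xx'+\kappa'x'^2\big)-2A_-(i^-)\phi(i)-2B_+(i^+)\psi(i).
\end{multline}
The quadratic form is positive definite, with least eigenvalue at least $Y^{-O(1)}$. With $\Lambda(i)=\sum_{l<i}\phi(l)\{A_-(l+1)-A_-(l)\}$, we have
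\[
-A_-(i^-)\phi(i)\equiv\Lambda(i^-)-\Lambda(i)-\phi(i)\{A_-(i^-)-A_-(i)\}.
\]
The right side vanishes when $i^-=i$, and is nonnegative because $\phi$ and $A_-$ increase. The last term of \eqref{internal} is treated in the same way. So \eqref{internal} is equivalent to a function $H_j$ that is zero if $i^-=i=i^+$ and is at least $Y^{-O(1)}M^{2j}$ otherwise.

\emph{Step 5: the sum.} Let $\bar A_j=A_-(i^-)+A_0(i)+A_+(i^+)$, define $\bar B_j$ likewise, and let $\bar w_j=w_j(i)$. By \eqref{half} and Step 4, we can choose the $U_k$ so that
\[
F=\sum_jH_j+2\sum_{j<j'}\bar A_j\bar B_{j'}+\sum_j(\bar w_j^2-2T\bar w_j)+T^2 .
\]
If the choices in triple $j$ agree, then $\bar A_j=\bar B_j=\bar w_j$ by \eqref{cancel}. If they agree in every triple, $F=(\sum_j\bar w_j-T)^2$. Otherwise let $j$ be the last triple in which they disagree. Each product of an $\bar A$ and a $\bar B$ from different triples is at most $Y^{O(1)}M^{2j-1}$ in absolute value. Hence
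\[
F\ge Y^{-O(1)}M^{2j}-Y^{O(1)}M^{2j-1}\ge1
\]
for large $C$. All numbers in the construction have polynomial bit length.
\end{proof}

\subsection{From the discrete model to splines}

We construct $n=(N+1)(3D-1)+Nq(D+3)$ observations. Let $Z$ be an integer of polynomial bit length that exceeds $n$, all offsets, $\sum_k\max_i|U_k(i)|$, and a large constant depending only on $D$. Constants in $O(\cdot)$ depend only on $D$. Put
\[
c=Z^{14},\qquad h=Z^{-18},\qquad \rho_{k,i}=\frac{Z^2-U_k(i)}{2ch},\qquad y^0(u)=c\sum_{k=1}^N(u-\xi_k)_+ .
\]
The design consists of $G_0,\dots,G_N$ and, for each pair $(k,i)$, the \emph{cluster}
\[
\xi_k-a_{k,i}/c+lh\qquad(l=0,\dots,D+2).
\]
The clusters of index $k$ lie to the left of $\xi_k$, within distance $Z^{-13}$ of it, and are at least $Z^{-14}/2$ apart. The responses are $y=y^0+r$. The vector $r$ equals $\rho_{k,i}$ at the cluster points $l=0,D+2$, equals $-\rho_{k,i}$ at $l=1,D+1$, and is zero elsewhere. Norms and inner products are taken over the $n$ design points, so $\|r\|^2\le Z^{13}$. Finally, set
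\[
K=DN,\qquad\theta=\|r\|^2-NZ^2,\qquad W_k=(\xi_k-D,\xi_k+D)\quad(k=1,\dots,N).
\]
The windows $W_k$ are disjoint.

\begin{lemma}\label{spline}
For these data and splines of degree $D$, the following hold.
\begin{enumerate}
\item[(i)] Every spline with $\rss\le Z^{20}$ has at least $D$ knots in each $W_k$.
\item[(ii)] If a spline with at most $K$ real knots has $\rss\le\theta+1/2$, the instance is solvable.
\item[(iii)] If the instance is solvable, some spline with $K$ knots has $\rss\le\theta+1/4$. Its knots can be taken at design points, or at midpoints of consecutive design points.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three standard facts about B-splines \citep{dB01,K68}.
\begin{enumerate}
\item[(a)] The divided difference of $(u-t)_+^D$ at $D+2$ points $u$ is a positive multiple of the B-spline in $t$ having those points as knots.
\item[(b)] B-spline collocation matrices are totally nonnegative. Multiplication by such a matrix, or by its transpose, does not increase the number of sign changes of a vector.
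\item[(c)] B-splines are nonnegative and sum to one. In a B-spline expansion, each coefficient is a fixed polynomial expression in the knots of that B-spline and the coefficients of any polynomial piece within its support, linear in the latter (the de Boor--Fix formula).
\end{enumerate}

\emph{Proof of (i).} Take the design points $\xi_k\pm1,\dots,\xi_k\pm D$ and one cluster point near $\xi_k$. Form the $D$ divided differences of order $D+1$ of $s/c$ over consecutive points. At these points $s/c$ equals a linear function plus $(u-\xi_k)_++O(Z^{-4})$. The second differences of $u_+$ on the integers consist of a single $1$. So our divided differences are within $O(Z^{-4})$ of the alternating numbers $\pm\binom{D-1}{l}/(D+1)!$, $l=0,\dots,D-1$. By (a), they are obtained from the coefficients $c_l$ of the knots in $W_k$ through a positively rescaled B-spline collocation matrix. By (b), these coefficients are not all zero and change sign at least $D-1$ times.

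\emph{An identity for $\rss$.} Suppose that $s$ has $D$ knots in each $W_k$ and no others. Let $P_0,\dots,P_N$ be its polynomial pieces before, between and after these groups of knots. Put
\[
e=s-y^0,\qquad e_k=P_k-c\sum_{1\le l\le k}(u-\xi_l).
\]
Suppose also that
\begin{equation}\label{reg}
e_k'=O(Z^7)\quad\text{on }[\xi_k-D,\xi_{k+1}+D]\qquad(k=0,\dots,N).
\end{equation}
As $e_k$ is a polynomial, its higher derivatives obey the same bound. Let $t_1<\dots<t_D$ be the knots in $W_k$. We claim that, as measures on $W_k$,
\begin{equation}\label{second}
s''=\lambda_k\nu_k+\chi_k(u)\,du,\qquad\lambda_k=c+O(Z^7),\qquad\chi_k=O(Z^7),
\end{equation}
where $\nu_k$ is a probability measure on $[t_1,t_D]$. If $D\ge2$, its density is at most $(D-1)/(t_D-t_1)$.

For $D=1$, take the point mass at $t_1$. For $D\ge2$, expand $s''$ on $W_k$ in its $2D-1$ B-splines of degree $D-2$, with boundary knots at the ends of $W_k$. The middle one has knots $t_1,\dots,t_D$ and integral $(t_D-t_1)/(D-1)$; let $\nu_k$ be its normalization. The support of every other one contains an end piece of $W_k$, where $s''$ equals $e_{k-1}''$ or $e_k''$. By (c), together they contribute $O(Z^7)$. In both cases, integrating $s''$ over $W_k$ gives the value of $\lambda_k$. This proves \eqref{second}.

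Let $\Phi_{k,i}$ be the trapezoid that rises from $0$ to $1$ between points $l=0$ and $l=1$ of cluster $(k,i)$, and falls back to $0$ between $l=D+1$ and $l=D+2$. Integration by parts shows that this cluster contributes $\rho_{k,i}h\int\Phi_{k,i}s''$ to $\langle r,s\rangle$. Also $\langle r,y^0\rangle=0$, since $y^0$ is linear on each cluster. Put $\pi_{k,i}=\int\Phi_{k,i}\,d\nu_k$ and $\pi_k=\sum_i\pi_{k,i}\le1$. By \eqref{second},
\[
2\langle r,e\rangle=\sum_{k,i}\{Z^2-U_k(i)\}\pi_{k,i}+O(nZ^{-5}).
\]
Expanding $\rss(s)=\|r-e\|^2$ gives
\begin{equation}\label{identity}
\rss(s)=\theta+Z^2\sum_k(1-\pi_k)+\sum_{k,i}U_k(i)\pi_{k,i}+\|e\|^2+O(Z^{-4}).
\end{equation}

\emph{Comparison with $\E$.} Suppose in addition that, for some $I$,
\begin{equation}\label{near}
\text{all knots in $W_k$ are within $O(Z^{-17})$ of }\xi_k-a_{k,i_k}/c\qquad(k=1,\dots,N).
\end{equation}
Then $e=e_k$ on $G_k$. On $W_k$, the function $s-P_{k-1}$ vanishes to the left of $t_1$. Integrating \eqref{second} twice from there and using \eqref{reg}, we find for $0\le a\le Z$ that
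\begin{equation}\label{local}
e(\xi_k-a/c)=e_{k-1}(\xi_k)+(a_{k,i_k}-a)_++O(Z^{-3}).
\end{equation}
Here the error in the knot positions contributes $O(cZ^{-17})$, and the other errors are $O(Z^7Z^{-13})$. The point $\xi_k$ lies to the right of $t_D$, so $e(\xi_k)=e_k(\xi_k)$. Taking $a=0$ in \eqref{local} shows that \eqref{jump} holds up to $O(Z^{-3})$.

Keep $\tilde e_0=e_0$, and add constants of size $O(NZ^{-3})=O(Z^{-2})$ to the other $e_k$ to obtain polynomials $\tilde e_k$ satisfying \eqref{jump} exactly. The bracket in \eqref{energy}, evaluated at the $\tilde e_k$, is $\|\tilde e\|^2$ for a vector $\tilde e$ indexed by the design points. By \eqref{local}, each coordinate of $\tilde e-e$ is $O(Z^{-2})$. Thus $\|\tilde e-e\|=O(Z^{-3/2})$, and
\begin{equation}\label{compare}
\|\tilde e\|^2=\|e\|^2+O(Z^{-1})\qquad\text{if either of $\|e\|^2$, $\|\tilde e\|^2$ is $O(Z)$.}
\end{equation}

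\emph{Proof of (ii).} By (i), $s$ has exactly $D$ knots in each window and no others. We have $\|e\|\le\|r\|+\rss^{1/2}=O(Z^7)$, and $e=e_k$ at the $D+1$ design points $\xi_k+D,\dots,\xi_k+2D$. This gives \eqref{reg}. Now \eqref{identity} yields
\[
Z^2\sum_k(1-\pi_k)+\|e\|^2\le Z+1,
\]
so every $\pi_k\ge1/2$. The trapezoids in $W_k$ have total width $O(qh)$, so the density bound on $\nu_k$ gives $t_D-t_1=O(qh)=O(Z^{-17})$. This is trivially true for $D=1$. Therefore $[t_1,t_D]$ meets the support of exactly one trapezoid $\Phi_{k,i_k}$, and \eqref{near} holds. Since $Z^2(1-\pi_k)+U_k(i_k)\pi_k\ge U_k(i_k)$, equations \eqref{identity} and \eqref{compare} give
\[
F(I)\le\|\tilde e\|^2+\sum_kU_k(i_k)\le1/2+O(Z^{-1})<1 .
\]
The instance is solvable by Lemma~\ref{discrete}.

\emph{Proof of (iii).} Take $I$ with $F(I)=0$, so that $\E(I)\le Z$, and let $e_k^*$ attain \eqref{energy}. For each $k$ choose $D$ distinct knots where $\Phi_{k,i_k}=1$. That interval contains $D+1$ design points and $D$ midpoints. The powers $(u-t)^{D-1}$ at $D$ distinct knots span the polynomials of degree at most $D-1$. Hence some spline with these knots has $e_0=e_0^*$ and $e_k'=(e_k^*)'$ for all $k$. It satisfies \eqref{reg} and \eqref{near}, with $\pi_{k,i_k}=1$ and $\tilde e_k=e_k^*$. By \eqref{identity} and \eqref{compare}, its $\rss$ is $\theta+F(I)+O(Z^{-1})\le\theta+1/4$.
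\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
With $q=2$, parts (ii) and (iii) of Lemma~\ref{spline} reduce subset sum to \eqref{con}, for all three choices of admissible knots. The gap between the two thresholds also covers multiple knots counted with multiplicity, since on the data such splines are limits of splines with simple knots.

For \eqref{pen}, take $\lambda=Z^{14}$ and the threshold $\theta+1/2+\lambda K$. A spline that reaches it has $\rss\le Z^{20}$, so it has at least $K$ knots by (i). It cannot have more, because $\lambda>\theta+1/2$. Parts (ii) and (iii) now apply.

For \eqref{bic}, run the construction with the point $u=1$ counted twice in $G_0$. Neither proof is affected. Then replace the two zero responses there by $\pm Z^8$. If $R$ is the residual sum of squares before this replacement, it is $2Z^{16}+R$ afterwards. Use the threshold given by $2Z^{16}+\theta+1/2$ and $K$ knots. A spline with $k$ knots reaches it if and only if
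\[
2Z^{16}+R\le(2Z^{16}+\theta+1/2)\,n^{(K-k)/n}.
\]
As $K\le n\le Z$, this implies $R\le Z^{20}$, and so $k\ge K$. If $k>K$, it implies $n^{1/n}\le1+Z^{-3}$, contradicting $n^{1/n}\ge1+1/n$. Hence $k=K$, and (ii) and (iii) apply again.

Under ETH, there is $\eta'>0$ such that subset sum with $v$ numbers of $O(v)$ bits cannot be solved in time $O(2^{\eta'v})$. This follows from the sparsification lemma of \citet{IPZ01} and the textbook reduction from 3-SAT. With $q=2$ and $m=v$ we have $n=O(v)$, which excludes time $2^{o(n)}b^{O(1)}$. For the last claim we group the numbers, as in \citet{PW10}. Fix $m$, split the numbers into $m$ groups, and let $w_j$ list the subset sums of group $j$, with $q=2^{\lceil v/m\rceil}$ and repetitions if needed. Then $K=3Dm$, while $b$ and the time of the reduction are $2^{O(v/m)}v^{O(1)}$. For $m$ large enough, an algorithm with time $g(K)b^{o(K)}$ would solve subset sum in time $O(2^{\eta'v})$.
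\end{proof}

\begin{proof}[Proof of Corollary~\ref{relu}]
Take $D=1$ and add $cu$ to every response, which does not change the spline problem. Append observations with response $0$ at $u=-2$ and $u=-1$, and allow $K+1$ units.

A network with $\rss\le\theta+1/2$ is a linear spline with at most $K+1$ knots. Its values at $-2,-1,1$ are within $O(Z^7)$ of $0,0,c$, so one knot lies in $(-2,1)$. On the original design, which lies in $[1,\infty)$, it therefore agrees with a spline having at most $K$ knots, and Lemma~\ref{spline}(ii) applies.

Conversely, the spline from Lemma~\ref{spline}(iii) now has first piece $cu+e_0^*(u)$. This is increasing and has its root in $(-1,1)$. Replacing it by its positive part gives a network with $K+1$ units that fits both new observations exactly.
\end{proof}

\section{Proofs of Theorems~\ref{specific}--\ref{own}}

\begin{proof}[Proof of Theorem~\ref{specific}]
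Take a subset sum instance with positive integers $w_1,\dots,w_m$ and target $T$. Put $K=m$, $\ell=(m+1)(D+1)$ and $n=(m+2)\ell+1$. Let $J_k=\{k\ell+1,\dots,(k+1)\ell\}$ for $k=0,\dots,m+1$, and
\[
g_k(u)=w_k(u-t_k)_+^D/(n-t_k)^D,\qquad t_k=(k+1)\ell\qquad(k=1,\dots,m).
\]
On $J_0$, set $X=(1,0)^T$ and $y=0$. On $J_1,\dots,J_{m+1}$, set $X=(1,1)^T$ and $y=\sum_kg_k(u)$. At $u=n$, set $X=(1,0)^T$ and $y=T$. If $\sum_{k\in S}w_k=T$, then $f_1=\sum_{k\in S}g_k$ and $f_2=\sum_{k\notin S}g_k$ fit exactly.

Conversely, suppose that piecewise polynomials $f_1,f_2$ with at most $m$ knots in total fit exactly. Split each $J_k$ into $m+1$ runs of $D+1$ points, and select a run whose closed range contains no knot. On the run in $J_0$, $f_1$ is the zero polynomial. On the other selected runs, $f_1+f_2$ is the prescribed polynomial. The polynomials prescribed on $J_k$ and $J_{k+1}$ differ for $k=1,\dots,m$. So there is exactly one knot between those two runs, and there are no other knots. Each change of polynomial thus belongs entirely to $f_1$ or entirely to $f_2$. If $S$ indexes those of $f_1$, then $T=f_1(n)=\sum_{k\in S}w_k$.
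\end{proof}

\begin{proof}[Proof of Theorem~\ref{scheme}]
We may assume $K\le p|\mathcal M|$. Step 1 solves at most $Hn^2(1+p|\mathcal M|)^{H-1}$ linear least squares problems, which gives the running time. Joining the blocks changes no fitted value, so the output has the loss recorded in Step 2 and respects its budget.

Let $f$ have at most $K$ knots from $\mathcal M$. Form blocks from left to right. A block starting at $v_{i'}$ is extended to the largest $v_i$ for which $[v_{i'},v_i)$ contains fewer than $H$ knots of $f$, counted over all predictors. If $i<n'$, then $[v_{i'},v_{i+1})$ contains at least $H$ knots. These intervals are disjoint, so there are at most $K/H$ joins. The restrictions of $f$ to the blocks are a candidate in Step 2, with loss $\rss(f)$ and at most $K+dK/H\le(1+\varepsilon)K$ knots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{own}]
For an inconsistent system of $m$ rational linear equations, let $\omega\ge1$ be the least number of equations violated by an assignment. Approximating $\omega$ within any constant factor is NP-hard \citep{ABSS97}.

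Introduce variables for the partial sums and the residual of each equation. This gives polynomially many variables $z_1,\dots,z_V$, and linear constraints with at most three variables each. Their solutions correspond to arbitrary assignments of the original unknowns, with residuals $z_1,\dots,z_m$.

One observation imposes any desired equation $x_1f_1(u_1)+x_2f_2(u_2)+x_3f_3(u_3)=y$ on an exact fit. Impose $f_1(v)=f_2(v)=f_3(v)$ for $v=1,\dots,V$, call the common value $z_v$, and impose the constraints on $z$. With $W=2(V+D+1)$, also impose
\[
f_1(Wv+l)=(-1)^lf_2(v)\qquad(v=1,\dots,m;\ l=1,\dots,W).
\]
A spline of degree $D$ with $k$ knots in an interval has at most $k+D$ sign changes there. So each nonzero residual forces at least $W-1-D\ge W/2$ knots in its own interval, and every exact fit has at least $W\omega/2$ knots.

Conversely, take an optimal assignment and let each $f_j$ be constant near each integer where its value is prescribed. The values change across at most $3V+(W+1)\omega\le3W\omega$ gaps, and $D+1$ knots suffice for each gap. The least number of knots therefore lies between $W\omega/2$ and $3(D+1)W\omega$. A constant-factor approximation of it would give one of $\omega$.
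\end{proof}

\end{document}
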